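# The best-fit heuristic for strip packing without rotations: A short proof of the worst-case approximation ratio

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cutting and packing; Rectangular strip packing; Best-fit heuristic; Approximation ratio

**Abstract.** Imahori and Yagiura proved that the best-fit heuristic of Burke et al. has worst-case approximation ratio $\Theta(\alpha)$ for packing $n$ rectangles of fixed orientation into a strip, where $\alpha^\alpha=n$. Their lower and upper bounds are $\alpha/2-1$ and $2\alpha+3$. We give a shorter, self-contained proof of both bounds, which also determines the ratio up to an additive constant. The ratio is less than $\alpha+4$ on every instance. When each rectangle is put at the left end of the selected segment, as in their theorem, it exceeds $\alpha-3$ on some instance.

## 1. Introduction

Cutting and packing problems arise wherever pieces must be cut from stock material or arranged in a limited space. One of the most basic is the *rectangular strip packing problem*, which asks for a lowest possible arrangement of given rectangles in a strip of prescribed width.

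The problem is NP-hard, and large instances are usually handled by heuristics. A popular choice is the *best-fit heuristic* of Burke et al. [2], which keeps filling the lowest available space with the widest rectangle that fits. Imahori and Yagiura [7, Theorem 3] determined the order of its worst-case approximation ratio. For $n$ rectangles of fixed orientation it is $\Theta(\alpha)$, where $\alpha^\alpha=n$. More precisely, they placed it between $\alpha/2-1$ and $2\alpha+3$.

In this paper, we give a simpler proof of that theorem under the same assumptions, with the bounds sharpened to $\alpha-3$ and $\alpha+4$. For the lower bound, we make the heuristic build one staircase. After that, every rectangle it places fills a segment exactly, so its choices are evident. For the upper bound, we count rectangles on equally spaced horizontal lines and apply the inequality of arithmetic and geometric means. No result of [7] is used in the proofs.

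Section 2 states the problem and reviews earlier work, and Section 3 specifies the heuristic. Section 4 proves the theorem and compares the proof with the original one. Section 5 concludes the paper.

## 2. Rectangular strip packing problem

### 2.1. Problem description

An instance consists of a strip $[0,W]\times[0,\infty)$ and $n$ rectangles of positive width and height, none wider than $W$. A rectangle of width $w$ and height $h$ has *size* $(w,h)$. A *placement* translates the rectangles into the strip so that their interiors are disjoint. Its height, which is to be minimized, is the largest $y$-coordinate of a top edge. Rotations are forbidden throughout, and no guillotine constraint is imposed.

### 2.2. Literature review

Several simple algorithms have constant approximation ratios. Ratio 3 is achieved by next-fit with decreasing heights [3] and by the bottom-left algorithm with decreasing widths [1]. Hougardy and Zondervan [6] recently found an order for which the bottom-left algorithm achieves $13/6$. Among more elaborate algorithms, that of Harren et al. [4] achieves $5/3+\varepsilon$.

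For the best-fit heuristic, the only proof of the $\Theta(\alpha)$ bound known to us is the one in [7]. That paper also gives an optimal $O(n\log n)$ implementation and shows that the ratio is unbounded when rotations are allowed. We do not revisit those two results.

We retain several ideas of [7]. Its lower bound already uses staircases of thin rectangles, and tall rectangles separated by unusable gaps on geometrically growing scales. A similar fragmentation pattern appears in Robson's work on storage allocation [8]. The upper bound in [7] rests on the observation that we prove as Lemma 2, and on counting the rectangles that meet horizontal lines. Our choice of lines by averaging over an offset is the standard shifting argument (see, e.g., [5]).

## 3. The best-fit heuristic

The heuristic maintains a *skyline*, the graph of a piecewise constant function on $[0,W]$ that is initially zero. Its maximal horizontal pieces are called *segments*, so adjacent pieces of equal height always count as one segment. As long as an unplaced rectangle exists, the heuristic selects the lowest segment (the leftmost in case of a tie) and performs one of two operations.

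1. *Placing.* If some unplaced rectangle is no wider than the segment, the widest such rectangle (the tallest in case of a tie) is put on the left end of the segment. Its top edge replaces the covered part of the skyline.
2. *Raising.* Otherwise, the segment is lifted to the height of its lowest neighbor and merges with it.

Putting the rectangle on the left end is called the *left strategy*. It is the convention of [7], and we follow it. The *high* and *low strategies* of [2] put the rectangle next to the higher and the lower neighbor, respectively. Our upper bound, like that of [7], covers these as well.

## 4. Approximation ratio of the best-fit heuristic

### 4.1. Worst-case approximation ratio

We write $h_{\mathrm{BF}}$ and $h_{\mathrm{OPT}}$ for the heights of the best-fit placement and an optimal placement, and define $\alpha\ge1$ by $\alpha^\alpha=n$. We begin with the lower bound.

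**Lemma 1.** *For every $n$, there is an instance with $n$ rectangles of fixed orientation on which the best-fit heuristic with the left strategy has $h_{\mathrm{BF}}/h_{\mathrm{OPT}}>\alpha-3$.*

**Proof.** The ratio is always at least 1, so we may assume $k=\lfloor\alpha\rfloor\ge4$. For a small $\varepsilon>0$, put
$$m=k^{k-1},\qquad W=m+2m/k^2,\qquad x_i=W-i-\varepsilon i^2\quad(0\le i\le m).$$
There are three types of rectangles.

- *Planks:* one of size $(x_i,\varepsilon)$ for each $i=1,\dots,m-1$.
- *Posts:* $k-2$ copies of size $(x_m,1)$.
- *Bricks*, in rows $j=0,\dots,k-3$: for each multiple $i$ of $k^j$ with $0\le i<m$, a brick $B_{j,i}$ exactly as wide as the interval $J_{j,i}=[x_{i+k^j},x_i]$. It is *tall*, of height 1, if $k^{j+1}$ divides $i$. Otherwise it is *short*, of height $m\varepsilon$.

There are fewer than $m+m+2m\le k^k\le n$ rectangles. We bring their number up to $n$ with copies of size $(W,\varepsilon)$. These are placed first and merely lift the floor, so we measure heights from their top when tracing the heuristic.

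The width of $B_{j,i}$ is $k^j+\varepsilon k^j(2i+k^j)$, which increases strictly with $i$. As $\varepsilon\to0$, this width tends to $k^j$, and $x_m$ tends to $2k^{k-3}$. The total width of the tall bricks and posts tends to $(k-2)(m/k+2m/k^2)<m$. Hence, for all sufficiently small $\varepsilon$, we have $2m\varepsilon<1$ and the following properties.

(a) The bricks have distinct widths, all less than $x_m$.

(b) Any $k-1$ bricks of one row are together narrower than any brick of a later row.

(c) All tall bricks and posts fit side by side in the strip.

We claim that the heuristic proceeds in rounds $j=0,\dots,k-3$, as follows.

> Round $j$ puts each $B_{j,i}$ over $J_{j,i}$ with its bottom at height $j+i\varepsilon$, and one post over $[0,x_m]$ with its bottom at height $j+(m-1)\varepsilon$. Their top edges then form the skyline. Nothing else is placed, except that round 0 also uses all the planks.

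*Round 0.* For $i=0,\dots,m-1$ in turn, the lowest segment is $[0,x_i]$ at height $i\varepsilon$. It receives the widest unplaced rectangle, of width $x_{i+1}$, which is a plank if $i<m-1$ and a post if $i=m-1$. The uncovered part $J_{0,i}$ is now lowest and, by (a), receives its exact fit $B_{0,i}$. Every brick has height at least $m\varepsilon$, so for $i<m-1$ the top of the new plank is indeed the next lowest segment.

*From round $j$ to round $j+1\le k-3$.* Over each interval $J_{j+1,i}$ lie $k$ bricks of row $j$. The rightmost is tall, with its top at $j+1+i\varepsilon$. The other $k-1$ are short, with tops below $j+2m\varepsilon<j+1$, and we call the interval they cover a *pit*. Immediately to the left of the pit is the next tall brick or the post, whose top is higher than $j+1+i\varepsilon$.

By (a) and (b), no unplaced rectangle fits in a pit. So the heuristic only raises segments until none is below $j+1$. A segment covering part of a pit merges with a neighbor in that pit, and a segment covering a whole pit merges with the top of the tall brick on its right. The resulting segments are the intervals $J_{j+1,i}$ at heights $j+1+i\varepsilon$, and $[0,x_m]$ at height $j+1+(m-1)\varepsilon$.

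These heights are distinct and less than $j+1+m\varepsilon$. Any remaining rectangle put on one of these segments reaches at least that level. The segments are therefore selected one after another, and by (a) each receives its exact fit, namely $B_{j+1,i}$ or a post. This proves the claim.

The posts lie one above another, so $h_{\mathrm{BF}}\ge k-2$. By (c), we can instead put all rectangles of height 1 on the floor and stack the rest above them, so $h_{\mathrm{OPT}}\le1+nm\varepsilon$. Since $k-2>\alpha-3$, a sufficiently small $\varepsilon$ gives the lemma. □

We turn to the upper bound. A rectangle with bottom at height $b$ and top at height $t$ *meets* the horizontal line at height $y$ if $b\le y<t$. A *gap* of a line is a maximal open interval of it, within the strip, that no rectangle meeting the line overlaps in the final placement.

**Lemma 2.** *Under any of the three strategies, a rectangle whose bottom is above height $y\ge0$ is wider than every gap at height $y$.*

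**Proof.** Let $R$ be the rectangle and $J$ the gap. By the time $R$ is placed, the whole skyline is above $y$. Consider the first operation that lifts part of the skyline over $J$ above $y$. It cannot be a placing, since the placed rectangle would meet the line within $J$. So it raises a segment $S$ that overlaps $J$. The neighbors of $S$ are already above $y$, hence do not overlap $J$, and so $S$ spans all of $J$. At this moment $R$ is unplaced and does not fit on $S$. □

**Lemma 3.** *Under any of the three strategies, every instance with $n$ rectangles of fixed orientation has $h_{\mathrm{BF}}/h_{\mathrm{OPT}}<\alpha+4$.*

**Proof.** Scale the two axes so that $W=h_{\mathrm{OPT}}=1$. Then every rectangle has height at most 1, and the total area is at most 1. Let $c(y)$ be the total width of the rectangles meeting the line at height $y$ in the best-fit placement. The total area equals $\int_0^1\sum_{j\ge0}c(\theta+j)\,d\theta$, so the integrand is at most 1 for some $\theta\in[0,1)$.

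Call the line at height $\theta+j$ *line $j$*, and let line $\ell$ be the last one strictly below $h_{\mathrm{BF}}$. Then $h_{\mathrm{BF}}<\ell+2$. It suffices to show $\ell-2\le\alpha$, and we may assume $\ell\ge3$.

For $0\le j\le\ell$, let $N_j$ be the number of rectangles meeting line $j$, and put $c_j=c(\theta+j)$. Thus
$$c_0+c_1+\dots+c_\ell\le1. \tag{1}$$
Each $N_j$ is positive, since otherwise a gap of width 1 would lie below some rectangle, contrary to Lemma 2.

Let $1\le j\le\ell$. The narrowest rectangle meeting line $j$ has width at most $c_j/N_j$. Its height is at most 1, so its bottom is above line $j-1$. That line has at most $N_{j-1}+1$ gaps, of total width $1-c_{j-1}$. Lemma 2 gives
$$1-c_{j-1}\le(N_{j-1}+1)\frac{c_j}{N_j}\le\frac{N_{j-1}}{N_j}\,c_j+c_j. \tag{2}$$

Arrange $c_1,\dots,c_\ell$ in a cycle, and let $G_j$ be the geometric mean of the $\ell-2$ terms that follow $c_j$. These terms include neither $c_j$ nor $c_{j-1}$, so by (1) their sum is at most $1-c_{j-1}-c_j$. From (2) and the inequality of arithmetic and geometric means,
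$$\frac{N_{j-1}}{N_j}\ge\frac{1-c_{j-1}-c_j}{c_j}\ge(\ell-2)\frac{G_j}{c_j}.$$
Each term of the cycle occurs in exactly $\ell-2$ of the means, so $G_1\cdots G_\ell=c_1\cdots c_\ell$. Multiplying over $j=1,\dots,\ell$ yields
$$\alpha^\alpha=n\ge N_0/N_\ell\ge(\ell-2)^\ell\ge(\ell-2)^{\ell-2}.$$
Since $x^x$ is increasing for $x\ge1$, we obtain $\ell-2\le\alpha$. □

Lemmas 1 and 3 together give the theorem.

**Theorem 1.** *For strip packing with $n$ rectangles of fixed orientation, the best-fit heuristic with the left strategy has $h_{\mathrm{BF}}/h_{\mathrm{OPT}}<\alpha+4$ on every instance and $h_{\mathrm{BF}}/h_{\mathrm{OPT}}>\alpha-3$ on some instance, where $\alpha^\alpha=n$. In particular, its worst-case approximation ratio is $\Theta(\alpha)$. The upper bound also holds for the high and low strategies.*

Both explicit bounds of [7] follow for every $n$. We have $\alpha+4\le2\alpha+3$ because $\alpha\ge1$. For $\alpha\ge4$ we have $\alpha-3\ge\alpha/2-1$, and for $\alpha<4$ every instance has ratio at least $1>\alpha/2-1$.

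### 4.2. Comparison with the original proof

In the instance of [7], the skyline becomes flat after each phase, so every phase must build a new staircase. To keep the phases from using one another's rectangles, the wide rectangles of later phases are cut into more and more pieces. This leads to five types of rectangles, with multiplicities and heights that vary with the indices, and to two ranges of widths per phase. The two ranges approach each other and meet after $k/2$ phases.

In Lemma 1 the staircase reproduces itself: raising the pits merges every $k$ steps into one. The planks are needed only once, the only heights are $\varepsilon$, $m\varepsilon$ and $1$, and every placement after round 0 is an exact fit. Each round uses up one scale of widths instead of two, which is why the simpler instance also gives about twice the ratio.

The upper bound in [7] separates dense lines from sparse ones by a threshold, selects sparse lines recursively, and runs an induction on rectangle counts and gap widths. The dense and sparse parts each contribute about $\alpha\,h_{\mathrm{OPT}}$. Lemma 3 treats all lines alike through (2), so it needs neither the threshold nor the recursive selection, and it incurs this contribution only once.

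## 5. Conclusions

We gave a short proof of the theorem of Imahori and Yagiura on the approximation ratio of the best-fit heuristic without rotations. For the left strategy, the proof locates the worst-case ratio between $\alpha-3$ and $\alpha+4$, so this ratio is $(1+o(1))\ln n/\ln\ln n$. We have not tried to optimize the additive constants.
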